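# Inconsistency of Fixed-Weight Nearest-Neighbor Asymmetry Clustering on Asymmetric Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor asymmetry clustering (NAC), proposed by Chen and Lin, maximizes $\max\{Z_w,\kappa Z_d\}$ over partitions and graph sizes. The statistic $Z_w$ targets location differences, and $Z_d$ targets the asymmetry caused by scale differences. We determine how far the population argument for this criterion extends to its exact sample maximizer. We consider $N$ observations in two equal clusters $\mathcal N_d(0,\Sigma)$ and $\mathcal N_d(a\mathbf 1,b\Sigma)$, with $\operatorname{tr}\Sigma=d$, bounded spectrum and $d/\log N\to\infty$. The grid of graph sizes includes those near $N/4$, $N/2$ and $3N/4$. For fixed $a,b,\kappa$, NAC is consistent if $a^2>|b-1|$, where the graph has no asymmetry. It is inconsistent if $a^2<|b-1|$, where the asymmetry is complete and the in-degrees reveal every label. We identify the limiting objective and error, and bound the error below by an absolute constant. Removing the error requires $\kappa$ of order at least $\sqrt N$, and every such weight reduces NAC to chance on pure mean shifts of squared length $o(\sqrt d)$.

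## 1 Introduction

In high dimensions, every point of a dispersed cluster can be closer to a concentrated cluster than to its own [7]. Graph-based two-sample tests exploit this by keeping the two within-sample edge counts separate [1, 2], and modified dissimilarities correct for it in clustering [11]. Chen and Lin [3] build a clustering criterion on it. Their method, NAC, maximizes the larger of an enrichment statistic $Z_w$ and a weighted asymmetry statistic $\kappa Z_d$. It uses $\kappa=1.55$ and selects the number of neighbors $k$ by the same objective.

Two results support this construction. Theorem 3.1 of [3] shows that the appropriate statistic is maximized by the true partition once edge counts are replaced by block averages. Lin and Chen [8], following the approach of [14], prove consistency of each statistic separately in stochastic block models. Neither result covers the combined criterion on an actual nearest-neighbor graph.

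The two introductory settings of [3] show that the gap matters. Take equal samples from $\mathcal N_d(0,\Sigma)$ and $\mathcal N_d(a\mathbf 1,b\Sigma)$ with $\Sigma_{ij}=0.1^{|i-j|}$. Let $d=N\to\infty$, and search over $k$ within one of $N/4$, $N/2$ or $3N/4$. Table 1 lists the limits proved below. Under the scale difference, one of the searched graphs displays the dispersed cluster exactly, as its set of vertices of in-degree zero. NAC nevertheless misassigns at least 18% of the observations.

**Table 1.** Limiting mis-clustering rates of the exact maximizer.

| Setting | $\kappa=1.55$ | $\kappa=\sqrt N/2$ |
|---|---|---|
| Mean differs, $(a,b)=(0.5,1)$ | $0$ | $0$ |
| Scale differs, $(a,b)=(0,1.4)$ | at least $0.18$ | $0$ |
| Weaker mean difference, $a^2d=N^{0.49}$, $b=1$ | not studied | $1/2$ |

The cause is a feature that block averaging erases. The two clusters agree on which cluster is nearer, but they favor its individual members to different degrees. Each vertex thus has two popularities, as in the network model of [12]. A wrong partition can use their difference to make $Z_w$ of order $N$, whereas $Z_d$ is always below $\sqrt N$.

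The main contribution is an exact asymptotic description of this effect, with a lower bound showing that no deterministic weight removes it without cost. Section 2 describes the two popularities, Section 3 gives the limit of NAC, and Section 4 treats tuning. Proofs are in the appendices.

## 2 Nearest-neighbor preferences in high dimensions

Let $C_1,C_2$ each contain $N/2$ indices, and let $Y_1,\dots,Y_N$ be independent $\mathcal N_d(0,\Sigma)$ vectors with $\Sigma$ positive definite. We observe $X_i=Y_i$ on $C_1$ and $X_i=a\mathbf 1+\sqrt b\,Y_i$ on $C_2$. Throughout, $N\to\infty$ and

$$
\frac d{\log N}\to\infty,\qquad \operatorname{tr}\Sigma=d,\qquad \|\Sigma\|_{\rm op}\le K,\qquad \frac{\mathbf 1^\top\Sigma\mathbf 1}{\operatorname{tr}\Sigma^2}\to\omega, \tag{A}
$$

for constants $K,\omega$. The last condition always holds along a subsequence. We take $a\ge0$ and $b\ge1$ without loss of generality: exchanging the clusters and rescaling replaces $(a,b)$ by $(a/\sqrt b,1/b)$, which preserves the sign of $a^2-|b-1|$.

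By Bernstein's inequality and a union bound, $\|X_i-X_j\|^2/d$ converges uniformly in probability to $2$ within $C_1$, to $2b$ within $C_2$, and to $1+b+a^2$ across clusters. For fixed $(a,b)$ this gives the two regimes of [7], each with probability tending to one.

- **Symmetric regime, $a^2>b-1$.** Every point ranks its own cluster ahead of the other. Pattern 1 of [3] holds for all $1\le k\le N-2$.
- **Asymmetric regime, $a^2<b-1$.** Every point ranks $C_1$ ahead of $C_2$. Pattern 2 of [3] holds for all $1\le k\le N-2$. At $k=N/2-1$, the vertices of in-degree zero are exactly $C_2$.

In the asymmetric regime with $k\approx\beta N$, each point selects a fraction $q$ of one cluster, which we call *contested*. It selects all or none of the other. Define parameters as follows.

| Range | Contested cluster | $q$ | $\rho$ | $\nu^2$ |
|---|---|---|---|---|
| $0<\beta<1/2$ | $C_1$ | $2\beta$ | $b$ | $2a^2\omega$ |
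| $1/2<\beta<1$ | $C_2$ | $2\beta-1$ | $1/b$ | $2a^2\omega/b$ |

With $t=\Phi^{-1}(q)$ and $\zeta\sim\mathcal N_2(0,I)$, put

$$
\theta_0=\frac{(1,0)}{\sqrt3},\qquad
\theta_1=\frac{(1,\nu)}{\sqrt{1+\nu^2+2\rho}},\qquad
p_s(\zeta)=\Phi\left(\frac{t-\langle\theta_s,\zeta\rangle}{\sqrt{1-\|\theta_s\|^2}}\right),\quad s=0,1.
$$

The vector $\zeta$ represents a contested point's standardized squared radius and its coordinate along $\mathbf 1$. We will show that the point is selected by a fraction $p_0(\zeta)$ of its own cluster and a fraction $p_1(\zeta)$ of the other.

Write $h=p_1-p_0$ and $\bar p=(p_0+p_1)/2$. Both popularities have mean $q$, so $\mathbb Eh=0$ and block averages do not see $h$. However, $b>1$ gives $\theta_1\ne\theta_0$, so $h$ is not identically zero. There is therefore a unique $\lambda>0$ with

$$
\lambda=\mathbb E(h-\lambda)_+ .
$$

Let $\Phi_2(t)$ be the probability that two standard normals with correlation $2/3$ are both at most $t$. Define

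$$
\Omega=2\,\mathbb E[\bar p(1-\bar p)]+\Phi_2(t)-q^2,\qquad
\Gamma(\beta)=\frac{\lambda}{\sqrt\Omega},\qquad
e(\beta)=\frac12\,\mathbb P(h>\lambda),
$$

and set $\Gamma(0)=\Gamma(1/2)=\Gamma(1)=0$. These will be the limiting objective and error.

## 3 The limit of the NAC criterion

Let $x\in\{0,1\}^N$ have $m\ge2$ ones and $n=N-m\ge2$ zeros. Let $R_1,R_2$ count the edges of the directed $k$-nearest-neighbor graph inside the two parts. The statistics of [3] are

$$
R_w=\frac{(n-1)R_1+(m-1)R_2}{N-2},\quad R_d=R_1-R_2,\quad
Z_w=\frac{R_w-\mu_w}{\sigma_w},\quad Z_d=\frac{|R_d-\mu_d|}{\sigma_d}.
$$

The means and variances are taken under random relabeling and are recalled in Appendix A.1. We set $Z_d=0$ if $\sigma_d=0$.

Fix a closed set $\mathcal I\subset[0,1]$ containing $1/4$, $1/2$ and $3/4$. The grid consists of all $1\le k\le N-2$ within distance one of $N\mathcal I$, so $\mathcal I=[0,1]$ gives the full grid. Let $(\hat k,\hat x)$ be any maximizer of $\max\{Z_w,\kappa Z_d\}$ over this grid and all $x$. Write $x^*$ for the indicator of $C_1$, and $\operatorname{err}(x)$ for the mis-clustering rate up to label switching.

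If $D$ is the vector of in-degrees, Lemma A.1 shows that

$$
Z_d(x)=\sqrt{N-1}\,|\operatorname{corr}(x,D)|<\sqrt N. \tag{1}
$$

The next result shows that $Z_w$ is much larger, even in the regime intended for $Z_d$.

**Theorem 3.1 (Consistency dichotomy).** *Assume (A), fix $a\ge0$ and $b\ge1$, and let $\kappa=o(\sqrt N)$.*

*(i) If $a^2>b-1$, then $\operatorname{err}(\hat x)\le2/N$ with probability tending to one.*

*(ii) If $a^2<b-1$, then $\Gamma$ is continuous and, uniformly in $1\le k\le N-2$,*

$$
\max_xZ_w(x)=N\,\Gamma(k/N)+o_P(N). \tag{2}
$$

*The distance from $\hat k/N$ to the set of maximizers of $\Gamma$ over $\mathcal I$ tends to zero in probability, and*

$$
\operatorname{err}(\hat x)=e(\hat k/N)+o_P(1)\ \ge\ \tfrac1{500}-o_P(1).
$$

*Moreover, with $\Gamma^*=\max_{\mathcal I}\Gamma>0$, uniformly in $k$ and $x$,*

$$
Z_w(x)\le N\,\Gamma^*\sqrt{500\operatorname{err}(x)}+o_P(N). \tag{3}
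$$

*(iii) If $a=0$, $1<b\le5/2$ and $\mathcal I=\{1/4,1/2,3/4\}$, then $\operatorname{err}(\hat x)\ge0.18$ with probability tending to one.*

Appendix A contains the proof. It also identifies the mistakes: up to $o_P(N)$ points, they are the contested points with $h>\lambda$. The constant $1/500$ is crude, but it does not depend on $a,b,\Sigma$ or the growth of $d$. Neither a larger scale ratio nor a higher dimension drives the error to zero.

Inequality (3) extends the lower bound to approximate optimization. Any search that reaches a fixed fraction $\epsilon$ of the optimal objective has error at least $\epsilon^2/500-o_P(1)$. The population theorem of [3] remains correct, but in the asymmetric regime it describes the statistic that NAC does not select.

## 4 Tuning the weight and the graph size

Equations (1) and (2) suggest letting $\kappa$ grow like $\sqrt N$. This works above a sharp threshold, at the price of losing weaker location differences.

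**Theorem 4.1 (Price of a larger weight).** *Assume (A).*

*(i) Fix $a^2<b-1$, and let $\kappa/\sqrt N\to c<\infty$. If $c<\Gamma^*$, the conclusions of Theorem 3.1(ii) hold. If $c>\Gamma^*$ and $\mathcal I\subset(0,1)$, then $\operatorname{err}(\hat x)\to0$ in probability.*

*(ii) If $\mathcal I\subset(0,1)$ and $\kappa=\sqrt N/2$, then $\operatorname{err}(\hat x)\to0$ in probability for all fixed $a\ge0$, $b\ge1$ with $a^2\ne b-1$.*

*(iii) Let $b=1$ and $\|a_N\mathbf 1\|^2=o(\sqrt d)$. If $\liminf\kappa/\sqrt N>0$, then $\operatorname{err}(\hat x)\to1/2$ in probability.*

The proof is in Appendix B. For a concrete consequence, take $\Sigma=I$ and $d=N$. No deterministic sequence $\kappa_N$ is consistent both for $(a,b)=(0,1.4)$ and for a pure mean shift of squared length $N^{0.49}$. The second problem is statistically easy. Since NAC is translation invariant, we may put the midpoint of the means at the origin. A polynomial-time method then recovers every label, with probability tending to one, once the squared shift is at least $9\log N$ [9, Theorem 8].

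The graph size raises two further issues. First, $\Gamma$ vanishes at $1/2$ and is positive on both sides. The optimized $Z_w$ therefore lacks the unimodality on which the optional ternary search in [3] relies. Second, small graph sizes alone can suppress $Z_d$, even under local alternatives.

**Theorem 4.2 (Small graph sizes).** *Assume (A), and let $a_N\ge0$ and $b_N\ge1$ be any bounded sequences. For every fixed $k$,*

$$
\max_xZ_w(x)\ge(1-o_P(1))\sqrt{kN}.
$$

*Hence, for fixed $\kappa$ and any grid containing a fixed $k>\kappa^2$, deleting $Z_d$ from the criterion leaves its maximizers unchanged with probability tending to one.*

The proof is in Appendix C. For $\kappa=1.55$, it suffices that the grid contain $k=3$. The theorem includes the case of a single Gaussian population. Random fluctuations are known to inflate modularity [6]. Here the inflation comes from hubs, the few points that receive most nearest-neighbor edges [10].

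## 5 Conclusion

For equal Gaussian clusters satisfying (A), with fixed parameters off the boundary $a^2=|b-1|$ and the grids considered here, fixed-weight NAC is consistent exactly when nearest-neighbor asymmetry is absent. A deterministic weight can exchange this failure for a failure on weaker mean shifts, but cannot avoid both.

These results are asymptotic and do not conflict with the simulations at $N=100$ in [3]. They do not cover unequal clusters, non-Gaussian data, data-dependent weights, or local searches that reach only a vanishing fraction of the optimum.

## Appendix A. Proof of Theorem 3.1

We abbreviate "with probability tending to one" by w.h.p. Both statistics are invariant under $x\mapsto\mathbf 1-x$, and all pairwise distances are almost surely distinct.

### A.1 Identities

Let $A$ be the adjacency matrix, $J=\sum_{i,j}A_{ij}A_{ji}$, and $S=\sum_j(D_j-k)^2$. In the notation of [3], $J=q_{1,k}$ and $S=q_{2,k}+kN-k^2N$. The moments given there are

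$$
\mu_w=\frac{(m-1)(n-1)kN}{(N-1)(N-2)},\quad \mu_d=k(m-n),\quad \sigma_d^2=\frac{mnS}{N(N-1)},\quad \sigma_w^2=c_m^2Q,
$$

where

$$
c_m^2=\frac{mn(m-1)(n-1)}{N(N-1)(N-2)(N-3)},\qquad Q=kN+J-\frac S{N-2}-\frac{2k^2N}{N-1}.
$$

We always have $c_m\ge mn/(2N^2)$, and $c_m\sim mn/N^2$ if $m,n\to\infty$.

Put $\pi=D/(N-1)$. Let $B_{ij}=A_{ij}-\pi_j$ for $i\ne j$, and $B_{ii}=0$. Define

$$
V=\sum_jD_j(1-\pi_j),\quad g=\frac{k(N-1-k)}{N-1},\quad \bar x=x-\frac mN\mathbf 1,\quad y=x-\frac{m-1}{N-2}\mathbf 1 .
$$

**Lemma A.1.** *For $N\ge4$ and $1\le k\le N-2$, the following hold.*

*(a) $R_d-\mu_d=x^\top(D-k\mathbf 1)$, which gives (1).*

*(b) We have*

$$
R_w-\mu_w=R_1-\frac{km(m-1)}{N-1}-\frac{m-1}{N-2}x^\top(D-k\mathbf 1)=x^\top By=\bar x^\top A\bar x+O(\sqrt N)\|\bar x\|^2 .
$$

*(c) $Q=J-k(k+1)+\dfrac{(N-1)V-2g}{N-2}\ge V/2>0$.*

*(d) $Z_w\le\sqrt{N(N-3)/2}$. Equality holds exactly when $A_{ij}+A_{ji}=cx_ix_j+u_i+u_j$ for all $i\ne j$, for some $c>0$ and $u\in\mathbb R^N$.*

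*Proof.* Every row of $A$ sums to $k$, so $R_2=kn-x^\top D+R_1$. This proves (a).

The first equality in (b) follows from $R_w=R_1-\frac{m-1}{N-2}R_d$. The second follows from $x^\top Bx=R_1-(m-1)x^\top\pi$ and $B\mathbf 1=(D-k\mathbf 1)/(N-1)$. The columns of $B$ sum to zero, so $x^\top B=\bar x^\top(A+\operatorname{diag}\pi)$. The third equality now follows from $\|y-\bar x\|\le N^{-1/2}$, $\|A\|_{\rm op}\le N$ and $\|\bar x\|\ge1$.

The identity in (c) follows by substituting $S=(N-1)(Ng-V)$. For the inequality, order the vertices by increasing distance to their $k$th neighbor. Every edge to a later vertex is reciprocated, and the $i$th vertex has at least $k-i+1$ such edges. Thus $J\ge k(k+1)$. Next, $V/(N-1)$ is the variance of a sum of independent Bernoulli$(\pi_j)$ variables. This sum is integer valued, and its mean has fractional part $f=k/(N-1)$. Its variance is therefore at least $f(1-f)$, which says $V\ge g>0$. Hence $Q\ge(N-3)V/(N-2)\ge V/2$.

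For (d), let $\Pi$ project symmetric arrays $(w_{ij})_{i<j}$ orthogonally off the arrays $(u_i+u_j)$. This is the U-centering of [13]. Solving the normal equations gives

$$
\|\Pi w\|^2=\sum_{i<j}w_{ij}^2-\frac1{N-2}\sum_i\Big(\sum_{j\ne i}w_{ij}\Big)^2+\frac{2\big(\sum_{i<j}w_{ij}\big)^2}{(N-1)(N-2)} .
$$

This equals $Q$ for $w=A+A^\top$, and $c_m^2N(N-3)/2$ for $w=xx^\top$. By polarization and (b), the inner product of these two projections is $R_w-\mu_w$. Apply Cauchy–Schwarz. ∎

### A.2 The symmetric regime

We prove (i) for every $\kappa\le\sqrt N/2$. At $k=N/2-1$ the graph is w.h.p. two cliques, so $x^*$ attains equality in Lemma A.1(d). Since $\kappa Z_d\le N/2$, every maximizer $(k,x)$ must also attain equality when $N$ is large. Write $w=A+A^\top$. For distinct indices with $x_i=x_j=1$ and $x_{i'}=x_{j'}=0$,

$$
w_{ij}+w_{i'j'}-w_{ij'}-w_{i'j}=c>0. \tag{4}
$$

If $k\le N/2-1$, then $w$ vanishes across clusters. By (4), $x$ is constant on one cluster, say $x=0$ on $C_2$. Then $u$ equals a constant $u_0$ on $C_1$ and $-u_0$ on $C_2$. Since $C_2$ contains an edge, $u_0<0$. A point of $C_1$ with $x_i=0$ would give a negative entry of $w$. Hence $x=x^*$.

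If $k\ge N/2$, then $w=2$ within clusters. By (4), each cluster has at most one point with its minority label. Either $\operatorname{err}(x)\le2/N$ or, after switching labels, $m=2$. In the latter case $|x^\top By|\le4$. Also, $\pi_j\ge1/3$ gives $V=\sum_j\pi_j(N-1-D_j)\ge N/3$. Thus $Z_w=O(\sqrt N)$, contradicting equality. This proves (i).

### A.3 Scores and extreme neighbors

Put $\tau^2=\operatorname{tr}\Sigma^2\in[d,Kd]$, and define

$$
U_j=\frac{\|Y_j\|^2-d}{\sqrt2\,\tau},\qquad
L_j=\pm\frac{\langle\mathbf 1,Y_j\rangle}{\sqrt{\mathbf 1^\top\Sigma\mathbf 1}},\qquad
W_{ij}=-\frac{\langle Y_i,Y_j\rangle}\tau,\qquad \zeta_j=(U_j,L_j).
$$

The sign is negative on $C_1$ and positive on $C_2$. Expanding $\|X_i-X_j\|^2$ shows that point $i$ ranks the points $j$ of a given cluster by

$$
\xi_{ij}=\begin{cases}U_j+\sqrt2\,W_{ij},& i,j\text{ in the same cluster},\\ U_j+\nu_NL_j+\sqrt{2\rho}\,W_{ij},&\text{otherwise}.\end{cases} \tag{5}
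$$

Here $\nu_N\to\nu$, and $\rho,\nu$ are the values in Section 2 for the cluster containing $j$.

Any fixed number of distinct variables among $U_j$, $L_j$ and $W_{ij}$ $(i<j)$ converge jointly to independent standard normals. To see this, write $Y_j=\Sigma^{1/2}G_j$ and resample the component of each $G_j$ along $\Sigma^{1/2}\mathbf 1$. This changes the $U$'s and $W$'s by $O_P(d^{-1/2})$ and makes them independent of the $L$'s. They are uncorrelated and have variance one. In an eigenbasis of $\Sigma$, they are sums over independent coordinates with weights at most $K/\sqrt d$, so Lyapunov's theorem applies.

An *end segment* of $i$ is a set of nearest points to $X_i$, or of farthest points from $X_i$, within one cluster, excluding $i$. Call a binary matrix $F$ *$l$-extreme* if it has at least $lN/2$ ones, and each row $i$ has at most $l$ ones and is the union of at most two end segments of $i$. Write $f_j$ for its column sums.

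**Lemma A.2.** *Assume (A), let $a_N\ge0$ and $b_N\ge1$ be bounded, and let $\eta_N\to0$. There are $\varepsilon_N\to0$ and a random set $H$ such that w.h.p. $|H|\le\varepsilon_NN$ and, for every $1\le l\le\eta_NN$ and every $l$-extreme $F$,*

$$
\sum_{j\notin H}f_j\le\varepsilon_NlN,\qquad \sum_{j:\,f_j>\varepsilon_NN}f_j\le\varepsilon_NlN .
$$

*Proof.* It suffices to treat a fixed $\varepsilon>0$ and convergent parameters. Take a large constant $M$, and let $H=\{j:|U_j|>M\}$. Then $|H|\le\varepsilon N$ w.h.p. Call $(i,j)$ *ordinary* if $\min(|U_j|,|W_{ij}|)\le M$.

Fix $i$ and a cluster, and condition on $Y_i$. The triples $(U_j,L_j,W_{ij})$, for $j\ne i$ in that cluster, are then independent and identically distributed. Outside an event of vanishing probability, the conditional covariance of the Gaussian pair $(L_j,W_{ij})$ is $I+o(1)$.

Write a linear combination of the triple as $\xi=c_1U_j+w^\top G_j$, with variance tending to $v>0$. For $s=o(\sqrt d)$ and $\vartheta=sc_1/(\sqrt2\tau)$,

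$$
\log\mathbb Ee^{s\xi}=-\tfrac12\log\det(I-2\vartheta\Sigma)-\vartheta d+\tfrac{s^2}2w^\top(I-2\vartheta\Sigma)^{-1}w=(1+o(1))\tfrac{vs^2}2 .
$$

The Gärtner–Ellis theorem [5, Theorem 2.3.6], applied to $\xi/z$ at speed $z^2$, gives

$$
\log\mathbb P(\pm\xi>z)=-(1+o(1))\frac{z^2}{2v}\qquad\text{whenever }z\to\infty,\ z=o(\sqrt d). \tag{6}
$$

Now let $v$ be the limiting variance of the score (5). Removing its $U$ term or its $W$ term leaves a positive limiting variance at most $v'$, for some $v'<v$. Choose $v''\in(v',v)$, and put $z_l=\sqrt{2v''\log(N/l)}$. By (6), there is $\epsilon>0$ such that, uniformly in $1\le l\le2\eta_NN$,

$$
\mathbb P(\xi_{ij}<-z_l)\ge(l/N)^{1-\epsilon},\qquad
\mathbb P(\xi_{ij}<-z_l,\ (i,j)\text{ ordinary})\le(l/N)^{1+\epsilon}.
$$

Apply Chebyshev's inequality to the first count and Markov's inequality to the second. Except with probability $O((l/N)^\epsilon)$, at least $l$ scores lie below $-z_l$, and at most $\varepsilon l/16$ of those pairs are ordinary. The upper tail is identical. Summed over powers of two $l\le2\eta_NN$, the failure probabilities are $o(1)$.

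Thus, w.h.p., every end segment of $i$ of any length $l\le\eta_NN$ contains at most $\varepsilon l/8$ ordinary pairs. Only $o_P(N)$ rows fail this property. So w.h.p. every $l$-extreme matrix has at most $\varepsilon lN/2$ ordinary ones. All ones in columns outside $H$ are ordinary, which proves the first bound.

Given $Y_j$, the variables $W_{ij}$, $i\ne j$, are independent centered normals. W.h.p. their variance is at most $2K$ for every $j$. For large $M$, Hoeffding's inequality and a union bound give $\#\{i:|W_{ij}|>M\}\le\varepsilon N/2$ for all $j$, w.h.p. At least half the ones in a column with $f_j>\varepsilon N$ are therefore ordinary. This proves the second bound. ∎

Call $k$ *degenerate* if $k/N$ is within $\eta_N$ of $0$ or $1$, or, in the asymmetric regime only, of $1/2$. For such $k$ there is an $l$-extreme $F$ with $l\le\eta_NN+1$ such that, off the diagonal, each column of $A$ equals that of $F$ or its complement:

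- Near $0$, let $F$ record the edges. Near $1$, let it record the missing edges.
- For $k<N/2$ near $N/2$, let $F$ record the missing edges into $C_1$.
- For $k\ge N/2$ near $N/2$, let $F$ record the edges into $C_2$.

Then $|B_{ij}|=|F_{ij}-f_j/(N-1)|$ for $i\ne j$, so each row of $B$ has $\ell_1$ norm at most $3l$. By Lemma A.2, w.h.p.

$$
V=\sum_jf_j\Big(1-\frac{f_j}{N-1}\Big)\ge\frac{lN}3 .
$$

Take $m\le N/2$, so that $c_m\ge m/(4N)$. Since $\|y\|_\infty\le1$, Lemma A.1 gives, uniformly over degenerate $k$ and all $x$,

$$
|Z_w|\le\frac{3lm}{(m/4N)\sqrt{lN/6}}\le30\sqrt{lN}=o(N). \tag{7}
$$

### A.4 The remaining graph sizes

For the rest of Appendix A, assume the asymmetric regime, and let $C$ be the contested cluster. For $j\in C$, set $P_{ij}=p_0(\zeta_j)$ if $i\in C$, and $P_{ij}=p_1(\zeta_j)$ otherwise. For $j\notin C$, set $P_{ij}=\mathbb 1\{\beta>1/2\}$.

**Lemma A.3.** *Uniformly for $\beta=k/N$ in compact subsets of $(0,1)\setminus\{1/2\}$,*

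$$
\|A-P\|_{\rm op}=o_P(N),\qquad 4Q/N^2=\Omega+o_P(1).
$$

*Proof.* First fix $\beta$, and take $k=\lfloor\beta N\rfloor$. Let $T_{ij}$ be the score (5) divided by its standard deviation. For $j\in C\setminus\{i\}$, put $A^0_{ij}=\mathbb 1\{T_{ij}\le t\}$, and let $A^0=A$ elsewhere.

By the joint normal limit and a second-moment calculation, each row of $A^0$ selects $qN/2+o(N)$ contested points in $L^2$. Each row of $A$ selects $qN/2+O(1)$ of them w.h.p. The two selections are nested, so $\|A-A^0\|_F^2=o_P(N^2)$.

Let $E$ be $A^0-P$ restricted to contested columns. In the normal limit, for distinct $i,i',j,j'$, the entries $E_{ij},E_{i'j},E_{ij'},E_{i'j'}$ are independent and centered given $\zeta_j,\zeta_{j'}$. The usual four-cycle argument [4] gives

$$
\mathbb E\|E\|_{\rm op}^4\le\mathbb E\operatorname{tr}\big((E^\top E)^2\big)=o(N^4).
$$

The uncontested columns of $A$ and $P$ agree off the diagonal w.h.p. This proves the first claim.

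Applying $(A-P)^\top$ to $\mathbf 1$ gives

$$
\sum_{j\in C}(\pi_j-\bar p(\zeta_j))^2=o_P(N). \tag{8}
$$

The empirical law of the $\zeta_j$ in each cluster converges to $\mathcal N_2(0,I)$. Hence $V/N^2\to\frac12\mathbb E[\bar p(1-\bar p)]$ in probability.

For $i,j\in C$, the scores $T_{ij},T_{ji}$ have correlation $2/3$. By second moments, these pairs contribute $N^2\Phi_2(t)/4+o_P(N^2)$ to $J$. For $\beta<1/2$ there are no other contributions, and $k/N\to q/2$. For $\beta>1/2$ the other pairs contribute $N^2(1+2q)/4+o(N^2)$, and $k/N\to(1+q)/2$. In both cases $4(J-k^2)/N^2\to\Phi_2(t)-q^2$. Lemma A.1(c) gives $Q=V+J-k^2+O(N)$, which proves the second claim.

Changing $k$ to $k'$ changes $N|k-k'|$ entries of $A$, and $p_s$ is Lipschitz in $t$ uniformly in $\zeta$. A finite net therefore gives uniformity. ∎

An estimate that is uniform on these compact sets also holds over all nondegenerate $k$, provided $\eta_N\to0$ slowly enough. We choose $\eta_N$ accordingly.

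### A.5 Optimizing over partitions

Let $h_j=h(\zeta_j)$ on $C$ and $h_j=0$ elsewhere. Let $z_i=-1$ on $C$ and $z_i=1$ elsewhere. The matrix $P-\frac12zh^\top$ has identical rows. Lemmas A.1(b) and A.3 therefore give, uniformly in $x$,

$$
R_w-\mu_w=\tfrac12(\bar x^\top z)(h^\top\bar x)+o_P(N)\|\bar x\|^2 .
$$

Let $\gamma$ and $\alpha$ be the fractions of ones inside and outside $C$, respectively. Switch labels so that $\alpha\ge\gamma$. Then $\operatorname{err}(x)=(1-\alpha+\gamma)/2$. Define

$$
G(x)=\frac2N\sum_{j\in C}x_jh_j,\qquad
\psi=\frac{\alpha-\gamma}{(\alpha+\gamma)(2-\alpha-\gamma)}=\frac{1-\gamma}{2-\alpha-\gamma}-\frac\gamma{\alpha+\gamma}.
$$

Since $\sum_jh_j=o_P(N)$, we obtain, uniformly in $x$,

$$
\frac{Z_w(x)}N=\frac{\psi\,G(x)}{\sqrt\Omega}+o_P(1). \tag{9}
$$

Here we used $c_m\sim mn/N^2$ when $\min(m,n)>\sqrt N$. Otherwise both sides are $o_P(1)$, because $|\bar x^\top z|$ and $|h^\top\bar x|$ are at most $2\|\bar x\|^2$, and $G(x)=o_P(1)$.

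The second expression for $\psi$ shows that $\partial\psi/\partial\alpha\ge1/4$. Therefore

$$
0\le\psi\le\frac1{1+\gamma}-\frac{1-\alpha}4,
$$

with equality on the right at $\alpha=1$. The definition of $\lambda$ gives

$$
G(x)=\lambda(1+\gamma)-\Delta(x)+o_P(1),\qquad
\Delta(x)=\frac2N\sum_{j\in C}|h_j-\lambda|\,\big|x_j-\mathbb 1\{h_j>\lambda\}\big|.
$$

Combining these yields

$$
\psi G(x)\le\lambda-\frac{\lambda(1-\alpha)}4-\psi\Delta(x)+o_P(1). \tag{10}
$$

The partition with $\alpha=1$ and $\Delta=0$ attains $\lambda+o_P(1)$. This proves (2) for nondegenerate $k$.

Since $|h|\le4\bar p(1-\bar p)$ and $\Phi_2(t)\ge q^2$, we have $\lambda\le\frac12\mathbb E|h|\le\Omega\le3q(1-q)$. Thus $\Gamma\le\sqrt{3q(1-q)}$, so $\Gamma$ is continuous at $0$, $1/2$ and $1$. Continuity elsewhere follows from dominated convergence. Together with (7), this proves (2) for all $k$.

By (1), the selected pair maximizes $Z_w$ w.h.p. Hence $\hat k/N$ approaches the maximizers of $\Gamma$ over $\mathcal I$, near which $\lambda$ is bounded away from zero. At $\hat x$, (10) forces $\alpha\to1$ and $\psi\Delta\to0$. Also $\psi\ge\psi G=\lambda+o_P(1)$, so $\Delta\to0$.

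The function $h$ is real analytic and nonconstant, so $\mathbb P(h=\lambda)=0$. It follows that $\hat x_j=\mathbb 1\{h_j>\lambda\}$ for all but $o_P(N)$ contested points. This proves $\operatorname{err}(\hat x)=e(\hat k/N)+o_P(1)$.

### A.6 The constants

Put $\delta=\|\theta_1-\theta_0\|$, which depends on $\beta$ only through the contested cluster. Let $w_r$, $r\ge1$, be the coefficients of $\mathbb 1\{\cdot\le t\}$ in the orthonormal Hermite basis, so that $\sum_rw_r^2=q(1-q)$. Mehler's formula gives

$$
\operatorname{Cov}(p_s,p_{s'})=\sum_rw_r^2\langle\theta_s,\theta_{s'}\rangle^r,\qquad
\Phi_2(t)-q^2=\sum_rw_r^2(2/3)^r .
$$

We have $\|\theta_0\|=3^{-1/2}$ and $\|\theta_1\|\le1$. Telescoping the tensor powers gives

$$
\mathbb Eh^2=\sum_rw_r^2\|\theta_1^{\otimes r}-\theta_0^{\otimes r}\|^2\le\frac{\delta^2q(1-q)}{(1-3^{-1/2})^2}\le5.6\,\delta^2q(1-q).
$$

Since $(2/3)^r\ge3^{-r/2}$, we also have

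$$
\Omega\ge\sum_rw_r^2\Big\{2-\tfrac12(1+3^{-r/2})^2+(2/3)^r\Big\}\ge\tfrac43q(1-q).
$$

Hence $\mathbb Eh^2/\Omega\le4.2\,\delta^2$ for every $t$.

Now take $t=0$, which corresponds to $\beta=1/4$ or $3/4$. Let $u=(\theta_1-\theta_0)/\delta$ and $\mathcal E=\{\langle u,\zeta\rangle<0\}$. The Gaussian quadrant formula gives

$$
\mathbb E[h;\mathcal E]=\frac{\arcsin\langle u,\theta_1\rangle-\arcsin\langle u,\theta_0\rangle}{2\pi}\ge\frac\delta{2\pi}.
$$

Since $\lambda\ge\mathbb E[h;\mathcal E]-\lambda/2$, we get $\lambda\ge\delta/(3\pi)$. Here $\Omega\le\frac12+\arcsin(2/3)/(2\pi)\le5/8$, so $(\Gamma^*)^2\ge\delta^2/56$. For every $\beta\notin\{0,1/2,1\}$, it follows that

$$
\mathbb Eh^2/\Omega\le250\,(\Gamma^*)^2 .
$$

By Cauchy–Schwarz, $\psi G(x)\le\sqrt{\gamma\,\mathbb Eh^2}+o_P(1)$, and $\gamma\le2\operatorname{err}(x)$. With (7) and (9), this proves (3). Applying (3) to $\hat x$ gives the bound $1/500$ and completes (ii).

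For (iii), we have $t=0$ and $a=0$. Then $h$ has the law of $\Phi(\sigma U)-\Phi(\sigma'U)$, where $U$ is standard normal and

$$
(\sigma,\sigma')=\big(2^{-1/2},(2b)^{-1/2}\big)\quad\text{or}\quad\big((b/2)^{1/2},2^{-1/2}\big).
$$

The function $\chi(s)=s(1-s^2)$ is concave for $s>0$, decreases beyond $3^{-1/2}$, and satisfies $\chi(5^{-1/2})>\chi(2^{-1/2})$. So for $1<b\le5/2$, both cases have $\sigma>\sigma'$, $\chi(\sigma)\le\chi(\sigma')$ and $\chi(\sigma')>0$.

As a function of $v=\Phi(U)\in[1/2,1)$,

$$
\frac{dh}{dv}=\sigma e^{(1-\sigma^2)U^2/2}-\sigma'e^{(1-\sigma'^2)U^2/2}.
$$

By the preceding inequalities, this is nonincreasing in $U^2$. Thus $h$ is concave in $v$ on $[1/2,1]$ and vanishes at both ends.

Let $h_{\max}$ be its maximum, and let $\gamma=\mathbb P(h>\lambda)$. Concavity gives $\gamma\ge\frac12(1-\lambda/h_{\max})$. The definition of $\lambda$ gives $\lambda\le\gamma(h_{\max}-\lambda)$. Together these imply $\gamma(1+\gamma)\ge1/2$, so $e=\gamma/2\ge(\sqrt3-1)/4>0.18$. ∎

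## Appendix B. Proof of Theorem 4.1

**(i)** If $c<\Gamma^*$, then by (1) and (2) the selected pair still maximizes $Z_w$ w.h.p. Appendix A applies unchanged.

Let $c>\Gamma^*$. Whenever $k/N\to1/2$, we have $\|\pi-x^*\|^2=o_P(N)$, and so $\operatorname{corr}(x^*,D)\to1$. The selected pair therefore maximizes $Z_d$ w.h.p., and $|\operatorname{corr}(\hat x,D)|\to1$. Thus the vector $\pi$ at $\hat k$ is within $o_P(\sqrt N)$ of a two-valued vector.

Now $\bar p$ is strictly decreasing in its first coordinate, so the law of $\bar p(\zeta)$ has no atoms. By (8), such an approximation is impossible on compact subsets of $(0,1)\setminus\{1/2\}$. Since $\mathcal I$ is a compact subset of $(0,1)$, we get $\hat k/N\to1/2$, and hence $|\operatorname{corr}(\hat x,x^*)|\to1$. In the notation of A.5,

$$
\operatorname{corr}(x,x^*)^2=(\alpha-\gamma)\psi\le1-2\operatorname{err}(x).
$$

Therefore $\operatorname{err}(\hat x)\to0$.

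**(ii)** Appendix A.2 covers the symmetric regime. By (i), it remains to show that $\Gamma^*<1/2$. With $\gamma=\mathbb P(h>\lambda)$, Cauchy–Schwarz and $\mathbb Eh=0$ give

$$
\lambda^2=\frac{\mathbb E[h;h>\lambda]^2}{(1+\gamma)^2}\le\frac{\gamma(1-\gamma)}{(1+\gamma)^2}\,\mathbb Eh^2\le\frac{\mathbb Eh^2}8\le\frac{\mathbb E[\bar p(1-\bar p)]}2<\frac\Omega4 .
$$

**(iii)** Since $b=1$ and $\|a_N\mathbf 1\|^2=o(\tau)$, point $i$ ranks all other points by $U_j+\sqrt2W_{ij}+\epsilon_{ij}$, where $\max_{i,j}\mathbb E\epsilon_{ij}^2\to0$. Repeat the first part of the proof of Lemma A.3, with all columns contested and $t=\Phi^{-1}(k/N)$. Uniformly for $k/N$ in compact subsets of $(0,1)$, it gives

$$
\|A-P\|_{\rm op}=o_P(N),\qquad P_{ij}=p_0(\zeta_j),\qquad \sum_j(\pi_j-p_0(\zeta_j))^2=o_P(N). \tag{11}
$$

Now $\bar x^\top P=0$, and $Q\ge V/2$ is of order $N^2$. Together with (7), this gives $\max_{k,x}Z_w=o_P(N)$.

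At $k=N/2$, the correlation of $\mathbb 1\{U_j\le0\}$ with $D$ has a positive limit. So w.h.p. the selected pair maximizes $Z_d$, and $|\operatorname{corr}(\hat x,D)|$ is bounded away from zero.

Suppose first that $\hat k$ is degenerate. All rows of the associated matrix $F$ sum to $l$. By Lemma A.2 and Cauchy–Schwarz on $H$,

$$
S=\sum_j(f_j-l)^2\ge\frac{(1-\varepsilon_N)^2l^2N}{\varepsilon_N}-l^2N\ge\frac{l^2N}{2\varepsilon_N}.
$$

Since $|\sum_jx_j(f_j-l)|\le lN$, we have $\operatorname{corr}(x,D)^2\le2\varepsilon_NN^2/(mn)$. One part of $\hat x$ therefore has size $o_P(N)$, and the error tends to $1/2$.

Suppose instead that $\hat k$ is nondegenerate. By Lemma A.1(a), one part of a maximizer of $Z_d$ consists of the vertices with the largest in-degrees. The function $p_0$ depends only on $U_j$ and is strictly decreasing. So by (11), that part differs in $o_P(N)$ points from $\{j:U_j\le u\}$ for some random $u$. The $U_j$ are independent and have the same law in both clusters, so the two empirical distribution functions are uniformly within $o_P(1)$. Both clusters are split in asymptotically equal proportions, and the error again tends to $1/2$. ∎

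## Appendix C. Proof of Theorem 4.2

Apply Lemma A.2 to $F=A$ and $l=k$, taking $\varepsilon_N\ge1/N$. W.h.p., $|H|\le\varepsilon_NN$, only $o(N)$ edges end outside $H$, and $\max_jD_j=o(N)$. A reciprocated edge either starts in $H$ or has its reverse ending outside $H$. Hence $J=o(N)$, and $Q\le(1+o(1))kN$.

Fix an integer $r>k$. Split $H$ greedily into $r$ groups, each with total in-degree at most $kN/r+o(N)$. All but $o(N)$ vertices lie outside $H$ and have all $k$ neighbors in $H$. Each such neighborhood lies in a union of $k$ groups. By the pigeonhole principle, one such union $H_0$ contains the neighborhoods of at least $(1-o(1))N/\binom rk$ of these vertices.

Choose $\lceil\sqrt{\varepsilon_N}\,N\rceil$ of them, and let $x$ indicate their union with $H_0$. Then $m\to\infty$, $m=o(N)$ and $|H_0|=o(m)$. Moreover,

$$
R_1\ge(1-o(1))km,\qquad x^\top D\le k^2N/r+o(N).
$$

Lemma A.1(b) gives $R_w-\mu_w\ge km\,(1-k/r-o(1))$. Since $c_m\sim m/N$,

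$$
Z_w(x)\ge(1-k/r-o(1))\sqrt{kN}.
$$

As $r$ is arbitrary, the first claim follows. If $k>\kappa^2$, then w.h.p. $\max_xZ_w>\kappa\sqrt N$. By (1), this exceeds $\kappa Z_d$ for every graph size and every partition, which proves the second claim. ∎
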